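# The Reweighted Beam Perceptron and the Beam Width Needed for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a beam a learner needs in order to compete with a linear model that keeps the gold label in a beam of width $b\ge2$. The best guarantee we know of needs width of order $bR/\delta$, where $R$ is the radius of the data and $\delta$ is the margin. This can be exponential in the number of features $d$. We present the *Reweighted Beam Perceptron (RBP)*, which converges after $O(d^2\log(2R/\delta))$ updates at width $4(b-1)d$. This width is optimal up to a constant factor: at width $(b-1)d/2$, every deterministic online learner of linear models can be forced to fail exponentially often. Under a standard complexity assumption, efficient randomized and batch learners cannot reach width $(b-1)\min\{d,R/\delta\}^{1-\epsilon}$, even for $b=2$.

## 1 Introduction

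Beam search is a standard decoder for structured prediction when exact inference is too expensive. Its scoring function is often trained with a perceptron that updates whenever the gold label falls off the beam. This approach has been applied to parsing (Collins and Roark, 2004), chunking (Daumé and Marcu, 2005) and planning (Xu et al., 2009).

The usual convergence proofs (e.g. Huang et al., 2012) assume a target weight vector that ranks the gold prefix first at every step. Such a target has no need for a beam. A beam matters when even the best model only ranks the gold prefix among its top $b\ge2$ candidates. In this case some violations are misleading, because the target also prefers them to the gold prefix.

Suppose, for instance, that a beam of width 100 drops the gold prefix. The target scores 99 of the beam's members $\delta$ below the gold prefix, and one member $R$ above it. An update on a single violation may pick the misleading one. An update on their average moves away from the target whenever $R>99\delta$. Xu and Fern (2007) showed that averaging converges once the width is of order $bR/\delta$. To our knowledge it has remained open whether an efficient learner can avoid this dependence on the margin, and how wide its beam must be.

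We answer both questions for linear models. Our starting point is the idea of Dror and Reichart (2016) that a perceptron can update on a *weighted combination* of assignments, and that only the combination has to be valid. In their setting the target prefers the gold label to every assignment, but some assignments are not violations. In ours every assignment is a violation, but the target prefers some of them to the gold label. We choose weights that limit the influence of these assignments without identifying them (Section 3).

In Section 4.1 we prove convergence at width $4(b-1)d$, for every margin. In Section 4.3 we give an unconditional lower bound within a factor of 8 of this width, and a computational lower bound that also covers randomized and batch learners. In Section 5 we show that an assumption on the target's ranks is needed. If we only know that its own width-2 search succeeds, then no polynomial width suffices for any efficient learner, provided that one-way functions exist.

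## 2 The Beam Search Perceptron

An input $x$ defines a rooted search tree, which may have dead ends. Each node $z$ has features $\phi(x,z)\in\mathbb R^d$. The gold label is a path $y_0,\dots,y_L$ from the root. For a non-gold node $z$ at depth $j$ we write $\Delta\phi(x,y_j,z)=\phi(x,y_j)-\phi(x,z)$.

Beam search with weights $w$ and width $B$ starts at the root. At each depth it keeps the $B$ children of the current beam with the highest scores $w\cdot\phi$, or all of them if there are fewer. Ties are broken against the gold node. The search *succeeds* if $y_L$ is in the final beam, and *fails* otherwise. A tree of depth one gives the problem of top-$B$ list prediction. An online learner chooses $w$ before it sees each example.

**Definition 1.** A data set has *radius* $R$ if all of its vectors $\Delta\phi$ have norm at most $R$. It is *$b$-separable with margin* $\delta\in(0,R]$ if there is a unit vector $u$ such that, for every example and depth $j$, all but at most $b-1$ non-gold nodes $z$ at that depth satisfy
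$$u\cdot\Delta\phi(x,y_j,z)\ge\delta .$$
The remaining non-gold nodes, and their vectors $\Delta\phi$, are called *exceptions*.

On such data, search with $u$ succeeds at width $b$. The case $b=1$ is classical, and we assume $b\ge2$ throughout.

Definition 1 is the *beam margin* condition of Xu and Fern (2007) and Xu et al. (2009), without their additional bound $u\cdot\Delta\phi\ge-\delta'$ on the exceptions. Their perceptron adds the average of the $B$ vectors $\Delta\phi$ in the beam. The inner product of this average with $u$ is at least $((B-b+1)\delta-(b-1)\delta')/B$, so the algorithm converges when $B>(b-1)(1+\delta'/\delta)$. In general $\delta'$ can be as large as $R$. These authors also proved that finding weights that succeed at a given width is NP-complete. That result does not determine how much extra width makes learning tractable.

Later work gives different guarantees. Negrinho et al. (2018) bound regret with respect to surrogate losses. The list perceptron of Moran et al. (2023) assumes that the target ranks the gold label first.

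## 3 The Reweighted Beam Perceptron (RBP)

### 3.1 Basic Concepts

**Violation sets.** When the search fails, consider the first depth at which the gold node is dropped. The beam there contains $B$ non-gold nodes, and each of their vectors $v=\Delta\phi$ is a *violation*: $w\cdot v\le0$. We denote by $V$ the multiset of the nonzero vectors among them.

**Uncertainty.** RBP maintains a positive definite matrix $A$ such that the target lies in the ellipsoid
$$E(w,A)=\{u':(u'-w)^\top A(u'-w)\le1\}.$$
The *uncertainty* of a vector $v$ is $\|v\|_*=\sqrt{v^\top A^{-1}v}$. By the Cauchy–Schwarz inequality, $|(u'-w)\cdot v|\le\|v\|_*$ for every $u'\in E(w,A)$.

**Weighted violations.** We give each violation the weight $\gamma(v)=1/(|V|\,\|v\|_*)$. An exception can then change the inner product of the weighted sum with $u-w$ by at most $1/|V|$, however long its vector is.

The weighted violations may nearly cancel, in which case their sum carries little information. RBP therefore also uses their second moment, which narrows the ellipsoid even when the sum is zero.

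### 3.2 Algorithm

> **Algorithm 1: The Reweighted Beam Perceptron**
>
> **Input:** a sequence of examples and a width $B$.
>
> **Define:** $\lambda=\frac1{d+2}$ and $\eta=1+\frac{\lambda}{2d}+\frac{\lambda^2}4$.
>
> **Initialize:** $w=0$ and $A=I/4$.
>
> For each example on which search with $w$ fails:
>
> 1. Collect the violation set $V$.
> 2. Set $g=\sum_{v\in V}\gamma(v)\,v$ and $S=\sum_{v\in V}\gamma(v)\,vv^\top/\|v\|_*$.
> 3. Set $\tilde A=A+\lambda S$.
> 4. Update $w\leftarrow w+\frac\lambda2\tilde A^{-1}g$ and $A\leftarrow\tilde A/\eta$.

RBP does not need to know $\delta$ or $R$. An update reads only the beam and the gold node. It takes $O(Bd^2+d^3)$ operations, counted in exact real arithmetic with square roots.

The ellipsoid method was used for online learning by Maass and Turán (1994), and steps 3–4 resemble the second-order perceptron (Cesa-Bianchi et al., 2005). Adding a quadratic inequality to that of an ellipsoid is a device from set-membership estimation (Fogel and Huang, 1982). Our contribution here is an averaged inequality that remains true when some of its terms are exceptions.

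## 4 Theory

We first show that the weighted combination is valid and derive convergence. We then list some consequences, and turn to lower bounds on the width.

### 4.1 Convergence for $b$-Separable Data

Let $u$ be as in Definition 1, and let $U$ be the ball of radius $\delta/R$ around $u$. If $v$ is not an exception, then $u'\cdot v\ge0$ for every $u'\in U$.

**Observation 1.** Suppose that $B\ge4(b-1)d$ and that $U\subseteq E(w,A)$ before an update. Then for every $u'\in U$, the vector $e=u'-w$ satisfies
$$e^\top Se-g\cdot e\le\frac1{2d}.$$

*Proof.* Suppose that $k$ zero vectors were removed from the beam's violations. All of them are exceptions. Hence $V$ is nonempty, and the fraction of exceptions in it is at most
$$\frac{b-1-k}{B-k}\le\frac{b-1}B\le\frac1{4d}.$$
Put $a_v=e\cdot v/\|v\|_*\in[-1,1]$. Then $e^\top Se-g\cdot e$ is the average of $a_v^2-a_v$ over $V$. If $v$ is not an exception, then $u'\cdot v\ge0\ge w\cdot v$, so $a_v\in[0,1]$ and $a_v^2-a_v\le0$. If $v$ is an exception, then $a_v^2-a_v\le2$. ∎

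**Theorem 1.** On any sequence of examples that has radius $R$ and is $b$-separable with margin $\delta$, RBP with width $B\ge4(b-1)d$ fails at most
$$8d(d+2)\ln(2R/\delta)$$
times.

*Proof.* We show that the ellipsoid always contains $U$, and that its volume decreases with each update.

The initial ellipsoid is the ball of radius 2 around the origin, which contains $U$. Suppose that $U\subseteq E(w,A)$ before an update. Fix $u'\in U$, and put $e=u'-w$ and $c=\frac\lambda2\tilde A^{-1}g$. Then
$$(e-c)^\top\tilde A(e-c)=e^\top Ae+\lambda\,(e^\top Se-g\cdot e)+\frac{\lambda^2}4\,g^\top\tilde A^{-1}g .$$
The first term is at most 1. The second is at most $\lambda/(2d)$ by Observation 1. For the third, $g$ is an average of vectors of uncertainty 1, so Jensen's inequality and $\tilde A\succeq A$ give $g^\top\tilde A^{-1}g\le\|g\|_*^2\le1$. The sum is therefore at most $\eta$, which means that $u'\in E(w+c,\tilde A/\eta)$.

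Next, $A^{-1/2}SA^{-1/2}$ is positive semidefinite with trace 1, so $\det\tilde A\ge(1+\lambda)\det A$. An update thus increases $\ln\det A$ by at least
$$\ln(1+\lambda)-d\ln\eta\ \ge\ \lambda-\frac{\lambda^2}2-\frac\lambda2-\frac{d\lambda^2}4\ =\ \frac1{4(d+2)} .$$

Initially $\det A=4^{-d}$. Comparing the volumes of $U$ and $E(w,A)$ gives $\det A\le(R/\delta)^{2d}$ at all times. The total increase of $\ln\det A$ is at most $2d\ln(2R/\delta)$, and the bound follows. ∎

### 4.2 Convergence Properties

**Property 1 (no margin assumption).** Suppose that the features are $\ell$-bit integers, and that some vector scores each gold node strictly above all but $b-1$ of the other nodes at its depth. Call those remaining nodes the exceptions. There are finitely many distinct vectors $v$, so the system $\{u\cdot v\ge1: v\text{ is not an exception}\}$ is feasible. By Cramer's rule it has a solution of norm $2^{O(d(\ell+\log d))}$. RBP therefore makes $O(d^3(\ell+\log d))$ updates at width $4(b-1)d$. On the same data the earlier guarantee can require exponential width.

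**Property 2 (generalization).** Let $T$ be the bound of Theorem 1, and let the examples be drawn i.i.d. from a distribution with $b$-separable support. Stop at the first $w$ that succeeds on $\lceil\alpha^{-1}\ln((T+1)/\beta)\rceil$ consecutive examples. At most $T+1$ vectors are tried. By a union bound, with probability at least $1-\beta$ the returned vector has failure probability at most $\alpha$.

**Property 3 (large margins).** Plain averaging converges after $O(R^2/\delta^2)$ updates at width $B\ge4(b-1)R/\delta$, by the calculation in Section 2. Taking the better of the two algorithms gives width $O((b-1)\min\{d,R/\delta\})$ with polynomially many updates.

### 4.3 Lower Bounds on the Width

Our first lower bound places no limit on running time.

**Theorem 2.** Let $d\ge3$ and $B\le(b-1)\lceil d/2\rceil$. For every deterministic online learner and every $T\ge1$, there is a sequence of $T$ examples of depth one on all of which the learner fails at width $B$. The sequence has radius 1 and is $b$-separable with margin $(3Td)^{-d}$.

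For $T=2^d$, the learner fails $2^d$ times. On the same sequence RBP at width $4(b-1)d$ fails only $O(d^4)$ times. The proof uses the polynomials from the classical separation theorems for zeros of orthogonal polynomials (Szegő, 1939).

*Proof.* Let $k=\lceil d/2\rceil$. Identify $\mathbb R^d$ with the real polynomials of degree less than $d$, and note that $2k-2\le d-1$. Given the learner's current $w$, we construct nonzero polynomials $p_1,\dots,p_k$ such that:

- (a) $w\cdot p_i\le0$ for every $i$;
- (b) together they have at most $k-1$ distinct complex roots;
- (c) at every real point, at most one of them is negative.

If $w\cdot q^2\le0$ for some nonzero $q$ of degree at most $k-1$, take $p_i=q^2$ for all $i$.

Otherwise $\langle f,f'\rangle=w\cdot(ff')$ is an inner product on the polynomials of degree at most $k-1$. Let $\pi$ be the monic polynomial of degree $k-1$ that is orthogonal to all polynomials of lower degree.

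We claim that $\pi$ has $k-1$ distinct real roots. If not, let $f$ be the monic polynomial with a simple root at each sign change of $\pi$ and no other roots. Then $\deg f<k-1$, so $w\cdot(\pi f)=0$. But $\pi f$ is nonzero and nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $k-1$. This gives $w\cdot(\pi f)>0$, a contradiction.

Let $t_1<\dots<t_{k-1}$ be the roots, and set
$$p_1=\frac{\pi^2}{t-t_1},\qquad p_i=\frac{\pi^2}{(t-t_{i-1})(t-t_i)}\quad(1<i<k),\qquad p_k=\frac{-\pi^2}{t-t_{k-1}} .$$
Each is $\pi$ times a polynomial of lower degree, so $w\cdot p_i=0$. The roots cut the line into $k$ open intervals, and $p_i$ is negative exactly on the $i$-th one. This proves (a)–(c).

Scale each $p_i$ to have Euclidean norm 1. Present an example whose gold node has features 0 and which has, for each $i$, $b-1$ nodes with features $-p_i$. By (a) there are $(b-1)k\ge B$ violations, so the learner fails.

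It remains to find a target for all $T$ examples. Let $\rho=1/(Td)$. By (b) at most $T(k-1)$ roots have been used. Since $2\rho T(k-1)<1$, some $t^*\in[0,1]$ is at distance at least $\rho$ from all of them. Write a presented polynomial as $p=c\prod_j(t-z_j)$. Then $1=\|p\|_2\le\|p\|_1\le|c|\prod_j(1+|z_j|)$, and $1+|z_j|\le2+|t^*-z_j|$. Hence
$$|p(t^*)|\ge\prod_j\frac{|t^*-z_j|}{2+|t^*-z_j|}\ge(\rho/3)^{d-1}.$$
Let $u$ be the unit vector in the direction $(1,t^*,\dots,(t^*)^{d-1})$. Then $u\cdot p$ has the sign of $p(t^*)$, and $|u\cdot p|\ge(\rho/3)^{d-1}/\sqrt d\ge(3Td)^{-d}$. By (c), each example has at most $b-1$ exceptions. ∎

Theorem 2 does not cover randomized learners, batch learners or polynomial margins. The next theorem covers all three (proof in Appendix A).

**Theorem 3.** Fix $b\ge2$ and $\epsilon\in(0,1)$. A 3CNF formula $\psi$ of size $n$ can be mapped in deterministic time $n^{O(\log n)}$ to a set of examples of depth one, in some dimension $d$, such that:

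1. If $\psi$ is satisfiable, the set is $b$-separable with $R/\delta=d$.
2. Otherwise, every $w$ fails on at least a $1-\epsilon$ fraction of the examples at every width $B\le(b-1)d^{1-\epsilon}$.

Given $w$, we can count the examples on which it succeeds. Thus, unless $\mathrm{NP}\subseteq\mathrm{RTIME}(n^{O(\log n)})$, no randomized learner with running time polynomial in the data size and $R/\delta$ can guarantee success on more than an $\epsilon$ fraction of the examples at width $(b-1)\min\{d,R/\delta\}^{1-\epsilon}$. Neither exponent in Property 3 can then be lowered.

The closest hardness results that we know of concern the total number of violated linear inequalities. The factors are $2^{\log^{1-\epsilon}N}$ for input size $N$ (Arora et al., 1997), and a small power of the inverse margin under the Sliding Scale Conjecture (Diakonikolas et al., 2019). They allow the target many violations, whereas Theorem 3 applies with a single exception per example.

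## 5 Beam Search without $b$-Separability

Definition 1 also constrains nodes that the target's own search never visits. One might hope to assume only that this search succeeds. Xu and Fern (2007) showed that a perceptron can then fail to converge. We show that neither a wider beam nor a different kind of scoring function can help.

**Theorem 4.** Assume that one-way functions exist. For each $\kappa$ there is a search space on inputs $x\in\{0,1\}^\kappa$, with $d=\kappa+1$, depth $\kappa(\kappa+2)$, and features of norm at most $\kappa$. Its children and features are computable in polynomial time. For each $k\in\{\pm1\}^\kappa$ there are gold labels such that:

1. Width-2 search with $u=(k,1)$ succeeds on every input. At each step, every kept node outscores every pruned node by at least 1.
2. For uniform $k$ and independent uniform inputs, no probabilistic polynomial-time algorithm, given labeled examples and a fresh input, outputs a list containing the gold label with non-negligible probability.

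*Proof.* One-way functions yield a pseudorandom function $F_k(x,i)\in\{0,1\}$ (Goldreich et al., 1986; Håstad et al., 1999). A node can be given a fixed score $c$ through the features $(0,\dots,0,c)$. The tree has $\kappa$ phases. Phase $i$ starts at a *main* node and has $\kappa+2$ steps.

*Steps 1 to $\kappa$.* The main node starts a chain of *waiting* nodes of score 0, and also a binary tree of *guesses* $p\in\{\pm1\}^j$, $1\le j\le\kappa$. A guess has features $(p,0,\dots,0,1-j)$. Its score is 1 if it is a prefix of $k$, and at most $-1$ otherwise. After step $\kappa$ the beam holds the waiting node and the guess $k$.

*Step $\kappa+1$.* The waiting node has children $o_0$ and $o_1$, with scores $0$ and $-1$. A complete guess $p$ has a dead-end child of score 1 if $F_p(x,i)=0$, and no child otherwise. Thus $o_0$ is always kept, and $o_1$ is kept exactly when $F_k(x,i)=1$.

*Step $\kappa+2$.* The node $o_0$ has one child, a main node of score $-1$. The node $o_1$ has a main child of score 1 and a dead-end child of score 0. The beam now holds exactly one main node, the child of $o_{F_k(x,i)}$, and possibly a dead end.

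Let the gold label be the path through the surviving main nodes. This proves part 1.

The gold path encodes exactly the bits $F_k(x,1),\dots,F_k(x,\kappa)$, so labeled examples can be generated with oracle access to $F_k$. If the oracle is replaced by a truly random function, a list of polynomial size contains the gold label of a fresh input with probability at most $\mathrm{poly}(\kappa)2^{-\kappa}$. An algorithm contradicting part 2 would therefore distinguish $F_k$ from a random function. ∎

## 6 Conclusions

Weighting violations by their inverse uncertainty removes the margin from the beam width needed for learning. For deterministic online learners with $\mathrm{poly}(d,\log(R/\delta))$ failures, that width is $\Theta(bd)$. Under a standard complexity assumption, efficient randomized and batch learners cannot improve its exponent in $d$.

Two questions remain. The constant multiplying $(b-1)d$ is only located between $1/2$ and $4$. Also, Theorems 2 and 3 concern linear scoring functions, and we do not know whether an efficient learner with nonlinear scores can use a narrower beam on $b$-separable data.

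## Appendix A: Proof of Theorem 3

A weight vector will encode consistent tables of local assignments, as in Sherali and Adams (1990). The variables are those of $\psi$ and the nodes of many hash trees built over them. A satisfying assignment puts one nonzero entry in each table. If $\psi$ is unsatisfiable, most tables of roots must have many large entries, since otherwise a satisfying assignment could be decoded from a root. Each large entry becomes a violation.

Several ingredients have precedents. Committing to an assignment by a Merkle hash tree follows Kilian (1992), with expanders replacing cryptographic hashing. Umans (1999) used dispersers to obtain polynomial inapproximability, and Barto and Kozik (2022) decoded solutions from short lists of local assignments. Decoding from sparse tables also underlies recent hardness results for lattice problems, namely OpenAI's 2026 reduction for the closest vector problem and Hair and Sahai (2026), which use Reed–Solomon moments.

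### A.1 Hash Trees and Tables

Fix an integer $r\ge2$ with $r(r-1)\ge(1-\epsilon)(r+4)^2$. By padding, assume that $\psi$ has $n=2^h$ variables and at most $n$ clauses, and that $n$ is sufficiently large. Put
$$Q=n^{8(r+1)h},\qquad K=Q^r,\qquad M=Q^{r+2},\qquad\theta=\frac1{QM},\qquad\tau=\theta^{r+3}.$$

We use the following theorem of Guruswami, Umans and Vadhan (2009).

> For every constant $\alpha>0$, all $K\le N$ and $\xi>0$, there is an explicit map $\Gamma:[N]\times[m]\to[M']$ with $m=O((\log N)(\log K)/\xi)^{1+1/\alpha}$ and $M'\le m^2K^{1+\alpha}$, such that $|\Gamma(X\times[m])|\ge(1-\xi)m|X|$ whenever $|X|\le K$.

Take $N=M^2$, $\alpha=1/r$ and $\xi=n^{-6}$. Then $m\le n^{7(r+1)}$ and $M'\le M$. The maps $H_s=\Gamma(\cdot,s):[M]^2\to[M]$ satisfy
$$\mathbb E_s|H_s(X)|\ge(1-\xi)|X|\qquad\text{whenever }|X|\le K.\tag{1}$$

**Variables.** Level 0 consists of the $n$ variables of $\psi$. For $1\le t\le h$, level $t$ has a variable $(\sigma,i)$ for every seed sequence $\sigma\in[m]^t$ and every $i\le n/2^t$. Its children are $(\sigma',2i-1)$ and $(\sigma',2i)$, where $\sigma'$ is $\sigma$ without its last seed. There are at most $2nm^h<Q$ variables, all with values in $[M]$. Each $\sigma\in[m]^h$ determines a binary tree whose leaves are the variables of $\psi$. We denote its top variable by $\mathrm{root}(\sigma)$.

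**Constraints.** A variable $(\sigma,i)$ at level $t\ge1$ must equal $H_{\sigma_t}$ applied to its two children. Each clause of $\psi$ must hold, where the value 1 means true and all other values mean false.

**Definition 2.** A *system of order $q$* assigns a real number $\mu(J,a)$ to every set $J$ of at most $q$ variables and every $a\in[M]^J$, subject to two conditions:

1. Summing the table of $J$ over the values of one variable gives the table of the remaining variables.
2. $\mu(J,a)=0$ if $a$ violates a constraint whose variables all lie in $J$.

The systems of order $q$ form a linear space. We call a system *normalized* if $\mu(\emptyset)=1$.

### A.2 Unsatisfiable Formulas Force Large Tables

For a nonnegative measure $\nu$, define $\Phi(\nu)=\sum_a\min\{\nu(a),1/K\}$. This function is monotone and concave, and merging values cannot increase it. For two probability distributions, its values differ by at most their total variation distance.

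For a distribution $\nu$ on $[M]^2$ and a map $H:[M]^2\to[M]$, let $H\nu$ be the image distribution, and let $X_t=\{a:\nu(a)>t\}$. Define two nonnegative quantities:
$$\mathrm{loss}(\nu,H)=\Phi(\nu)-\Phi(H\nu),\qquad \mathrm{col}(\nu,H)=\int_{1/K}^1\big(|X_t|-|H(X_t)|\big)\,dt .$$

**Observation 2.** For uniform $s$, both $\mathrm{loss}(\nu,H_s)$ and $\mathrm{col}(\nu,H_s)$ have expectation at most $\xi$. For every $H$, some decoder recovers $a\sim\nu$ from $H(a)$ with error probability at most $\Phi(\nu)+\mathrm{col}(\nu,H)$.

*Proof.* The vector $\min\{K\nu,1\}$ has entries in $[0,1]$ and sum $K\Phi(\nu)\le K$. It is therefore a convex combination of indicators of sets $X$ with $|X|\le K$. We have $\Phi(H(\mathbf 1_X/K))=|H(X)|/K$. Monotonicity, concavity and (1) give $\mathbb E_s\Phi(H_s\nu)\ge(1-\xi)\Phi(\nu)$, which bounds the expected loss.

For $t\ge1/K$ we have $|X_t|\le K$, and $\int_{1/K}^1|X_t|\,dt=1-\Phi(\nu)$. So (1) also bounds the expectation of col.

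Finally, the decoder that returns a most likely preimage succeeds with probability $\int_0^1|H(X_t)|\,dt\ge1-\Phi(\nu)-\mathrm{col}(\nu,H)$. ∎

**Lemma 1.** Let $\psi$ be unsatisfiable, and let $\mu$ be a normalized system of order 4 with all entries at least $-\theta^4$. For at least a $1-2/n$ fraction of $\sigma\in[m]^h$, the table of $\mathrm{root}(\sigma)$ has at least $2Q^{r-1}$ entries of value at least $\theta$.

*Proof.* Put $\zeta=1/Q$ and
$$P(J,a)=\frac{\mu(J,a)+\zeta M^{-|J|}}{1+\zeta}.$$
Since $\zeta M^{-4}\ge\theta^4$, these tables are consistent probability distributions. Each constraint is violated with probability at most $\zeta$.

For an internal node $p$ of the tree of $\sigma$, let $\nu_p$ be the joint distribution of its children under $P$. Let $\mathrm{loss}_p$ and $\mathrm{col}_p$ refer to $\nu_p$ and the hash function at $p$. The distribution $\nu_p$ depends only on the seeds of lower levels. By Observation 2, the sum $Z=\sum_p(\mathrm{loss}_p+\mathrm{col}_p)$ has expectation at most $2n\xi$. By Markov's inequality, $Z\le n^{-4}$ with probability at least $1-2/n$. Fix such a $\sigma$.

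*Moving up the tree.* Let $\Phi_p$ be the value of $\Phi$ on the distribution of $p$. That distribution is within total variation distance $\zeta$ of the image of $\nu_p$, so $\Phi_p\ge\Phi(\nu_p)-\mathrm{loss}_p-\zeta$. Also, $\Phi(\nu_p)\ge\Phi_{p'}$ for each child $p'$ of $p$. Following the path to the root gives
$$\Phi(\nu_p)\le\Phi_{\rm root}+Z+h\zeta.\tag{2}$$

*Moving down the tree.* Starting from the value of the root, apply the decoders of Observation 2 recursively, defining them arbitrarily on values with no preimage. This gives a guess for every node that depends only on the value of the root. Let $e_p$ be the probability that the guess for $p$ is wrong, computed in the table of $p$ and the root. Then $e_{\rm root}=0$.

Consider the table of the root, $p$ and the two children of $p$. The guess for a child $p'$ can be wrong only if the guess for $p$ is wrong, the constraint at $p$ is violated, or the decoder at $p$ errs on the children's values. By (2),
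$$e_{p'}\le e_p+\zeta+\Phi(\nu_p)+\mathrm{col}_p\le e_p+\Phi_{\rm root}+3n^{-4}.$$
Each leaf is therefore guessed wrongly with probability at most $h(\Phi_{\rm root}+3n^{-4})$.

*Checking the clauses.* Fix a clause and consider the table of its variables and the root. The guessed assignment violates the clause with probability at most $\zeta+3h(\Phi_{\rm root}+3n^{-4})$. This event depends only on the value of the root. As $\psi$ is unsatisfiable, every value of the root yields a violated clause. A union bound in the root's table gives
$$1\le n\zeta+3nh\,(\Phi_{\rm root}+3n^{-4}),$$
so $\Phi_{\rm root}\ge n^{-2}$.

Root values of probability below $2\theta$ contribute at most $2\theta M=2/Q$ to $\Phi_{\rm root}$ in total. Every other value contributes at most $1/K$. Hence at least $K(n^{-2}-2/Q)\ge2Q^{r-1}$ values have probability at least $2\theta$. Their entries in $\mu$ are at least $2\theta-\zeta/M=\theta$. ∎

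**Lemma 2.** Let $\psi$ be unsatisfiable, and let $\mu$ be a normalized system of order $r+3$ with all entries at least $-\tau$. Draw $\sigma^1,\dots,\sigma^r\in[m]^h$ independently and uniformly. With probability at least $1-4r/n$, the table of their roots has at least $Q^{r(r-1)}$ entries of value at least $\theta^r$.

*Proof.* Let $J_j$ be the set of the first $j$ roots. Call $a\in[M]^{J_j}$ *heavy* at stage $j$ if $\mu(J_j,a)\ge\theta^j$. At stage 0 the empty assignment is heavy.

Fix the first $j\le r-1$ sequences and a heavy $a$. For $|J|\le4$ define
$$\mu_a(J,a')=\frac{\mu(J_j\cup J,\ a\cup a')}{\mu(J_j,a)}$$
if $a$ and $a'$ agree on $J_j\cap J$, and $\mu_a(J,a')=0$ otherwise. This is a normalized system of order 4, with entries at least $-\tau/\theta^{r-1}=-\theta^4$.

By Lemma 1, with probability at least $1-2/n$ over $\sigma^{j+1}$, the assignment $a$ has at least $2Q^{r-1}$ heavy extensions at stage $j+1$. By Markov's inequality, with probability at least $1-4/n$ this holds for at least half of the heavy assignments. Their number then grows by a factor of at least $Q^{r-1}$. A union bound over the $r$ stages completes the proof. ∎

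### A.3 The Reduction

There is one coordinate for each pair $(J,a)$ with $|J|\le r+3$. There are at most $Q^{r+3}$ such sets $J$, and hence at most $(QM)^{r+3}=Q^{(r+3)^2}$ coordinates. Pad with unused coordinates to dimension $d=Q^{(r+4)^2}$. Put $B_0=Q^{r(r-1)}$, so that $B_0\ge d^{1-\epsilon}$.

Let $\Pi$ be the orthogonal projection onto the systems of order $r+3$, and let $\mathbf e_{J,a}$ denote the standard basis vectors. Define
$$v^+_{J,a}=\Pi(\tau\mathbf e_\emptyset+\mathbf e_{J,a}),\qquad v^-_{J,a}=\Pi(\tau\mathbf e_\emptyset-\mathbf e_{J,a}).$$

We create one example for each tuple $(\sigma^1,\dots,\sigma^r)$. Its gold node has features 0. Its other nodes are:

- $(b-1)B_0$ nodes with features $-v^+_{J,a}$, for every pair $(J,a)$;
- $b-1$ nodes with features $-v^-_{J_r,a}$, for every assignment $a$ to the tuple's set of roots $J_r$.

The data has radius $R=2$. The matrix $\Pi$ is rational and can be found by Gaussian elimination, so the construction takes time $d^{O(1)}=n^{O(\log n)}$.

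**Satisfiable case.** Extend a satisfying assignment to all variables by evaluating the hash functions. Let $\mu(J,a)$ be 1 if $a$ is its restriction to $J$, and 0 otherwise. Then $\Pi\mu=\mu$ and $\|\mu\|\le Q^{(r+3)/2}$.

We have $\mu\cdot v^+_{J,a}\ge\tau$ for all $(J,a)$, and $\mu\cdot v^-_{J_r,a}=\tau$ for all but one $a$. So $u=\mu/\|\mu\|$ has at most $b-1$ exceptions per example, with margin at least
$$\tau Q^{-(r+3)/2}=Q^{-(r+3)^2-(r+3)/2}\ge2/d .$$
We may therefore take $\delta=2/d$.

**Unsatisfiable case.** Take any $w$ and put $\mu=\Pi w$. If $w\cdot v^+_{J,a}\le0$ for some $(J,a)$, then every example has at least $(b-1)B_0$ violations.

Otherwise the choice $J=\emptyset$ gives $\mu(\emptyset)>0$, and we rescale $w$ so that $\mu$ is normalized. All entries of $\mu$ then exceed $-\tau$. By Lemma 2, in at least a $1-4r/n\ge1-\epsilon$ fraction of the examples there are $B_0$ assignments $a$ with
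$$w\cdot v^-_{J_r,a}=\tau-\mu(J_r,a)\le\tau-\theta^r<0 .$$

In both cases at least a $1-\epsilon$ fraction of the examples have $(b-1)B_0$ violations. Search fails on them at every width up to $(b-1)d^{1-\epsilon}$. ∎
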